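# The Computational Price of Unbiased PAPR Reduction in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning must pass a $d$-dimensional update through $m$ peak-limited channel uses. Jang, Lyu, and Yang recently obtained an exactly unbiased aggregate at cost $\mathcal O(d\log d)$ by clipping a Gaussian-circulant sketch. We determine how far this cost can be reduced. A Gaussian-butterfly precoder retains exact unbiasedness with $d+2m\log_2m$ multiply–adds. Counted in plane rotations, it is within $0.8m$ of the best exactly debiasable precoder. We then allow arbitrary nonlinear encoders and any linear decoder whose sensitivity to rounding is of the same order as that of our butterflies. With $K$ devices, received peak signal-to-noise ratio $\rho$, and $W\ge4m$ decoding operations, one plus the minimax mean-squared error is, up to constant factors,

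$$
\frac dm+\frac{d}{m\rho}\min\Big\{K,\,1+\frac dW\Big\}+\frac dW\log_2\Big(4+\frac{\min\{d,Km\}}{\rho}\Big).
$$

Only the last term needs the sensitivity condition. For decoders built from rotations, we remove that condition and find the exact leading constant at high signal-to-noise ratio. The main tool is an inequality between size and sensitivity that holds for every linear circuit.

## I. Introduction

In federated learning, edge devices (EDs) send their model updates to a parameter server (PS), which needs only their average. Over-the-air computation obtains that average from the superposition of simultaneous analog transmissions. The updates can be sparse or heavy-tailed, so their peak-to-average power ratio (PAPR) is a serious obstacle for the amplifier [2].

The AirGC-CD scheme of Jang, Lyu, and Yang [1] multiplies each update by a random matrix with Gaussian rows and clips the result. Dividing by the Bussgang gain [3] then removes the bias exactly. The matrix is a partial circulant, so every ED runs fast Fourier transforms (FFTs) of length at least $d$ to encode and to decode, even when $m\ll d$.

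### A. Related Work and Research Challenges

**C1) Exact debiasing below the FFT cost.** Two randomized Hadamard transforms give approximately Gaussian coordinates [4], and one transform with dithering gives an unbiased quantizer [5]. Both methods use transforms of length $d$. Pruning a Hadamard transform lowers its cost to $\mathcal O(d\log m)$ [6], and hashing before a fast transform is a standard further saving [7]. However, no precoder drawn from a finite family is exactly debiasable at every clipping ratio (Lemma 3). Our precoder combines the hashing idea with Genz's random orthogonal butterflies [8]. Its ingredients are therefore known, and its role here is to attain the lower bounds.

**C2) A converse for all encoders.** Morgenstern's determinant bound [9] gives nothing for a normalized orthogonal transform. Ailon used matrix entropy to prove an $\Omega(n\log n)$ bound for computing the Fourier transform by rotations [10]. He extended it to $\Omega(n\log n/\kappa)$ for two-coordinate gates when every intermediate map has condition number at most $\kappa$ [11]; see also [12]. These results concern a prescribed matrix. In our problem the designer chooses the decoder, which may be random, rank-deficient, or sparse, and a nonlinear encoder may compensate for its defects. We are not aware of an earlier computational lower bound for peak-limited aggregation.

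> **RQ:** What is the smallest error of unbiased, peak-limited aggregation under a given computation budget?

### B. Contributions

- **Faster exact debiasing.** We reduce the cost in [1] to $d+2m\log_2m$ (Proposition 1). We prove that the rotation count $d-m+\frac m2\log_2m$ is optimal up to $0.8m$ (Theorem 1).
- **Size–sensitivity inequality.** We extend Ailon's method to circuits with any depth, fan-in, fan-out, and conditioning (Lemma 4). The proof uses the quasi-linear map of Kalton and Peck [13].
- **Optimal trade-off.** Our main result is a converse for arbitrary encoders (Theorem 2) with a matching construction (Theorem 3). Theorem 4 gives the sharp constant for rotation decoders.

### C. Notations

Vector norms are Euclidean unless marked, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The standard basis vectors are $\mathbf e_j$, Euler's number is $\mathrm e$, and $\ln_+x=\max\{0,\ln x\}$. The map $\mathtt{clip}_\gamma$ projects each entry onto $[-\gamma,\gamma]$. For a standard normal $Z$ with density $\phi$, put

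$$
\alpha_\gamma=\mathbb E[Z\,\mathtt{clip}_\gamma(Z)]=\mathbb P(|Z|\le\gamma),\qquad 
A(\gamma)=\mathbb E(\mathtt{clip}_\gamma(Z)-\alpha_\gamma Z)^2 .
$$

## II. System Model

**Channel and peak-power constraint.** We consider one round of the protocol of [1], with unit channel gains and $m\le d$. ED $k\in[K]$ holds $\mathbf u_k\in\mathbb R^d$ with $\|\mathbf u_k\|\le1$, and the target is $\bar{\mathbf u}=\frac1K\sum_k\mathbf u_k$. All parties share a random seed $\psi$.

ED $k$ forms a block $\mathbf s_k\in\mathbb R^m$, which may be *any* measurable function of $(\mathbf u_k,\psi)$. Power control selects a scale $\theta\ge\max_k\|\mathbf s_k\|_\infty$, which may depend on the seed and on all updates. Each ED transmits $\sqrt{P_{\rm pk}}\,\mathbf s_k/\theta$, and the channel adds the signals and Gaussian noise of variance $N_0$. After rescaling, the PS broadcasts

$$
\mathbf z=\frac1K\sum_k\mathbf s_k+\frac{\theta}{\sqrt\rho}\,\mathbf n,\qquad 
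\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I_m),\qquad \rho=\frac{K^2P_{\rm pk}}{N_0}. \tag{1}
$$

In the notation of [1], $\rho=K\cdot\mathtt{SNR}$.

**Aggregation error.** The decoder outputs $\hat{\mathbf u}=\mathbf B\mathbf z$, where $\mathbf B\in\mathbb R^{d\times m}$ depends only on $\psi$. A scheme is *unbiased* if $\mathbb E\hat{\mathbf u}=\bar{\mathbf u}$ for all updates. Its error is

$$
V=1+\sup_{\mathbf u_1,\dots,\mathbf u_K}\mathbb E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2 .
$$

Every unbiased scheme satisfies $\mathbb E\|\hat{\mathbf u}\|^2\le V$.

**Computation.** The decoder is a *linear circuit* selected by the seed. This is a directed acyclic graph with $m$ input sources, $d$ output sinks, and a real coefficient $c_w$ on each wire $w$. Every non-input node holds the weighted sum of its predecessors. The cost is the expected number of wires, that is, of multiply–adds. The *sensitivity* is

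$$
R=\sup_{\mathbf u_1,\dots,\mathbf u_K}\mathbb E\sum_w\Big\|c_w\frac{\partial\hat{\mathbf u}}{\partial c_w}\Big\|^2. \tag{2}
$$

If every product suffers an independent, centered relative rounding error of variance $\sigma^2$, the first-order output error has worst-case energy $\sigma^2R$. This is the usual statistical model of floating-point error [14]. A decoder made of $\ell$ isometric layers has $R\le\ell V$.

We also count *rotations*, meaning $2\times2$ orthogonal gates acting on two registers. A *rotation decoder* writes some entries of $\mathbf z$, once each, into distinct registers of a zero vector of length $d$. It then applies rotations and one common scalar gain.

## III. Proposed Method: Gaussian-Butterfly Precoding

### A. Encoding

Let $m$ be a power of two dividing $n\ge2$, and draw $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Set $\mathbf Q_1(\mathbf g)=\mathbf g^\top/\|\mathbf g\|$. For $m\ge2$, split $\mathbf g$ into halves $\mathbf g',\mathbf g''$ and set

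$$
\mathbf Q_m(\mathbf g)=\frac1{\|\mathbf g\|}
\begin{bmatrix}\|\mathbf g'\|\,\mathbf I&\|\mathbf g''\|\,\mathbf I\\-\|\mathbf g''\|\,\mathbf I&\|\mathbf g'\|\,\mathbf I\end{bmatrix}
\begin{bmatrix}\mathbf Q_{m/2}(\mathbf g')&\mathbf 0\\\mathbf 0&\mathbf Q_{m/2}(\mathbf g'')\end{bmatrix}. \tag{3}
$$

The $m\times n$ *Gaussian butterfly* is $\mathbf G=\|\mathbf g\|\mathbf Q_m(\mathbf g)$. It folds each of $m$ buckets of coordinates into one number and then mixes those numbers in $\log_2m$ layers.

**Lemma 1 (Orthogonal Gaussian rows).** Every row of $\mathbf G$ has law $\mathcal N(\mathbf 0,\mathbf I_n)$, and $\mathbf G\mathbf G^\top=\|\mathbf g\|^2\mathbf I_m$. Both $\mathbf G$ and $\mathbf G^\top$ can be applied with $n+2m\log_2m$ wires, or with $n-m+\frac m2\log_2m$ rotations and one gain. The proof is in Appendix A.

### B. Clipping and Decoding

Take $n=m\lceil d/m\rceil$, and let $\boldsymbol\Phi$ consist of the first $d$ columns of $\mathbf G/\sqrt m$. As in [1], each ED encodes its update as

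$$
\mathbf s(\mathbf u)=\mathtt{clip}_{\gamma\|\mathbf u\|/\sqrt m}(\boldsymbol\Phi\mathbf u)/\alpha_\gamma ,
$$

and the decoder is $\boldsymbol\Phi^\top$. Deleting the unused wires leaves $d+2m\log_2m$.

**Proposition 1 (Bias and variance).** For all $\mathbf u$ and $\gamma>0$, we have $\mathbb E[\boldsymbol\Phi^\top\mathbf s(\mathbf u)]=\mathbf u$, $\mathbb E\|\boldsymbol\Phi\|_F^2=d$, and

$$
\mathbb E\|\boldsymbol\Phi^\top\boldsymbol\Phi\mathbf u-\mathbf u\|^2\le\Big(\frac{n+2}m-1\Big)\|\mathbf u\|^2,
$$

$$
\mathbb E\|\boldsymbol\Phi^\top(\mathbf s(\mathbf u)-\boldsymbol\Phi\mathbf u)\|^2\le\frac{nA(\gamma)+2(1-\alpha_\gamma)(\alpha_\gamma-2\gamma\phi(\gamma))}{m\alpha_\gamma^2}\|\mathbf u\|^2 .
$$

The proof is in Appendix A.

These are the only properties of the precoder used in the convergence theorem of [1]. The sketching constant is smaller than the one there, and the channel constant is the same. The clipping constant is at most $n/d<1+m/d$ times the one there.

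### C. Operation under a Smaller Budget

Choose a power of two $q$, a multiple $m'\le m$ of $q$, a multiple $d'\le d$ of $m'$, and a positive integer $t\le m/m'$. Put $p=d'/d$ and $n=d'q/m'$.

1. The seed selects a uniformly random cyclic window $\mathcal W$ of $d'$ coordinates and one $q\times n$ Gaussian butterfly $\mathbf G$, independently.
2. ED $k$ splits $[\mathbf u_k]_{\mathcal W}$ into $m'/q$ groups of length $n$. It encodes each group $\mathbf v$ as $\mathtt{clip}_{\gamma\|\mathbf v\|}(\mathbf G\mathbf v)/\alpha_\gamma$ and repeats each symbol $t$ times.
3. Power control uses $\theta=\gamma\max_k\|[\mathbf u_k]_{\mathcal W}\|/\alpha_\gamma$.
4. The decoder averages the repetitions, applies $\mathbf G^\top/(pq)$ to each group, and outputs zero outside $\mathcal W$.

**Lemma 2 (Budgeted scheme).** This scheme is unbiased, its decoder has $tm'+2m'\log_2q+d'$ wires, and $R\le(2+\log_2q)V$. Moreover,

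$$
V\le1+\frac1{\alpha_\gamma^2}\left[\frac d{m'}\min\Big\{\gamma^2,1+\frac2q\Big\}+\frac{\gamma^2d}{tq\rho}\min\Big\{K,\frac d{d'}\Big\}\right]. \tag{4}
$$

The proof is in Appendix B. Encoding has the same order of cost as decoding.

## IV. Theoretical Analysis

### A. Cost of Exactly Debiasable Precoders

Let $d\ge2$, and let $\mathbf G$ now be any random $m\times d$ matrix with integrable entries and no zero row. Call it *exactly debiasable* if $\mathbb E[\mathbf G^\top\mathtt{clip}_\gamma(\mathbf G\mathbf u)]$ is a multiple of $\mathbf u$ for every unit vector $\mathbf u$ and every $\gamma>0$. The following is a clipping version of the classical regression characterization of spherical laws [15].

**Lemma 3 (Characterization).** $\mathbf G$ is exactly debiasable if and only if a uniformly chosen row, multiplied by an independent uniform sign, is orthogonally invariant.

In particular, exactness in [1] and here presupposes a continuously distributed seed.

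**Theorem 1 (Cost of exact debiasing).** Let $\mathbf G$ be exactly debiasable.

1. Almost surely, every circuit for $\mathbf G$ or $\mathbf G^\top$ has at least $d$ wires.
2. Suppose $\mathbf G$ is computed by applying $N$ rotations to the $d$ input registers, reading $m$ of them, and scaling each one read. Then

$$
\mathbb EN\ge d-m+\frac m2\log_2\frac m3 .
$$

Both results are proved in Appendix C.

When $m$ is a power of two dividing $d$, Lemma 1 exceeds the second bound by $\frac m2\log_23<0.8m$.

### B. A Size–Sensitivity Inequality

Fix a circuit. For a wire $w$, let $\mathbf a_w^\top\mathbf z$ be the value at its tail. Define $\mathbf b_w\in\mathbb R^d$ as $c_w$ times the response of the output to a unit perturbation at its head. Then $c_w\,\partial\hat{\mathbf u}/\partial c_w=(\mathbf a_w^\top\mathbf z)\mathbf b_w$. The sensitivity summed over the columns of $\mathbf X\in\mathbb R^{m\times d}$ is

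$$
\mathcal S(\mathbf X)=\sum_w\|\mathbf X^\top\mathbf a_w\|^2\|\mathbf b_w\|^2 .
$$

**Lemma 4 (Circuit inequality).** If a circuit with $W_0$ wires computes $\mathbf B$, then for every $\mathbf X$ and every $\lambda\ge0$,

$$
\lambda\operatorname{tr}(\mathbf B\mathbf X)\le \mathrm e^{\lambda-1}\sqrt m\,\|\mathbf X\|_{\max}\|\mathbf B\|_F+\frac6{\mathrm e}\sqrt{W_0\,\mathcal S(\mathbf X)} . \tag{5}
$$

The proof is in Appendix D.

For a normalized $n\times n$ Hadamard matrix $\mathbf B$, taking $\mathbf X=\mathbf B^\top$ and $\lambda=1+\frac12\ln n$ gives the following.

**Corollary 1 (Hadamard transforms).** Every linear circuit for $\mathbf B$ satisfies

$$
W_0\cdot\frac{\mathcal S(\mathbf I)}n\ge\frac{n\ln^2n}{20}.
$$

The radix-2 algorithm has $W_0=2n\log_2n$ and $\mathcal S(\mathbf I)/n=\log_2n$. It is therefore order-optimal among all circuits with at most its rounding noise. In the model of [11], every wire has $\|\mathbf a_w\|\|\mathbf b_w\|\le\kappa$, so the corollary recovers the bound $\Omega(n\log n/\kappa)$ for these matrices.

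### C. Converse for Arbitrary Encoders

**Theorem 2 (Lower bounds).** Every unbiased scheme with finite $V$ and $R$, and with cost at most $W$, satisfies

$$
V\ge\frac dm,\qquad 
V\ge\frac d{m\rho}\max\Big\{1,\Big(\frac Wd+\frac1K\Big)^{-1}\Big\}, \tag{6}
$$

$$
WR\ge\frac d{80}\,\ln_+^2\frac{d^2}{4m\rho V(1+4V/K)} . \tag{7}
$$

The proof is in Appendix E.

The first bound is the standard rank bound. The second says that a decoder which updates few coordinates forces large transmit peaks. The third says that spreading a coordinate over many peak-limited symbols costs either operations or numerical accuracy.

### D. The Optimal Trade-off

Define

$$
L=\log_2\Big(4+\frac{\min\{d,Km\}}\rho\Big),\qquad
\Gamma=\frac dm+\frac d{m\rho}\min\Big\{K,1+\frac dW\Big\}+\frac{dL}W .
$$

**Theorem 3 (Minimax error).** Let $\kappa\ge2$ and $W\ge4m$. Let $V^\star$ be the infimum of $V$ over unbiased schemes with cost at most $W$ and $R\le\kappa LV$. For all $m\le d$, $K\ge1$, and $\rho>0$,

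$$
\frac{\Gamma}{700\kappa}\le V^\star\le35\,\Gamma .
$$

The scheme of Section III-C attains the upper bound with at most $W$ wires for every seed. The proof is in Appendix F.

If $\rho\le m^{0.9}$, then $L\ge0.1\log_2m$. A constant $\kappa$ then admits every decoder with $R=\mathcal O(V\log m)$, the sensitivity of a length-$m$ FFT.

For $K\ge d/m$ and $\rho\ge1$, the theorem reads

$$
V^\star\asymp\frac dm\Big(1+\frac{d/\rho+m\log_2(4+d/\rho)}W\Big).
$$

Thus order $d/\rho+m\log_2(4+d/\rho)$ operations are necessary and sufficient to reach error of order $d/m$.

The dependence on $W$ comes from the peak constraint. If power were limited only on average over the block and the seed, sending $m$ random coordinates would give $V=\frac dm(1+\frac1\rho)$ with $m$ wires.

**Theorem 4 (Sharp constant for rotation decoders).** Let $V^\star_{\rm rot}$ be the infimum of $V$ over unbiased schemes whose rotation decoder uses at most $N\ge m$ rotations on average. As $L\to\infty$, uniformly in the other parameters,

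$$
V^\star_{\rm rot}\ge(1-o(1))\max\Big\{\frac dm,\frac{dL}{2N}\Big\}.
$$

The two sides are asymptotically equal if $K$ is fixed, $d/m\to\infty$, $\rho\to\infty$, and $\rho\le m^{1-\delta}$ for a fixed $\delta>0$. The proof is in Appendix G.

## V. Numerical Results

We evaluate the proved bounds at the parameters of [1]: $d=11{,}181{,}642$, $m=2^{14}$, and $K=20$. No training experiments were run.

**Operation count.** The two radix-2 transforms of length $2^{24}$ specified in [1] contain $4.03\times10^8$ complex butterflies. Our precoder uses $1.16\times10^7$ real multiply–adds, within $4.2\%$ of the first bound in Theorem 1.

**High SNR.** At $\mathtt{SNR}=20$ dB, take $q=m'=d'=m$, $t=1$, and $\gamma=3$. Lemma 2 gives $V\le1.10\,d/m$ with $491{,}520$ wires. By (6), this is within $10\%$ of the best error at any cost.

**Low SNR.** At $\mathtt{SNR}=-20$ dB, (6) forces $V\ge53\,d/m$ for every unbiased scheme with that small budget. Taking instead $d'=682m$ and $\gamma=0.5$ gives $V\le10.3\,d/m$. Here the small budget provably costs a factor greater than five.

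## VI. Conclusion

Exactly debiasable PAPR reduction needs only one pass over the update and a butterfly on the transmitted block, and the resulting rotation count is optimal up to $0.8m$. For arbitrary encoders, we determined how the error grows as the computation budget shrinks. All lower bounds here concern linear decoders. The logarithmic term also requires either bounded sensitivity or a rotation decoder, and we do not know whether it persists without these conditions.

## References

[1] J. Jang, H. Lyu, and H. J. Yang, "AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning," arXiv:2609.23084, 2026.

[2] Bielefeld et al., "On signal peak power constraint of over-the-air federated learning," arXiv:2512.23381, 2025.

[3] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT RLE Tech. Rep. 216, 1952.

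[4] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, and S. Vargaftik, "Quantizing with randomized Hadamard transforms: Efficient heuristic now proven," arXiv:2605.06014, 2026.

[5] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, and B. Prokhorov, "DASHQuant: Provable quantization with a single randomized Hadamard transform," arXiv:2605.13810, 2026.

[6] N. Ailon and E. Liberty, "Fast dimension reduction using Rademacher series on dual BCH codes," *Discrete Comput. Geom.*, 2009.

[7] K. L. Clarkson and D. P. Woodruff, "Low rank approximation and regression in input sparsity time," *STOC*, 2013.

[8] A. Genz, "Methods for generating random orthogonal matrices," in *Monte Carlo and Quasi-Monte Carlo Methods 1998*, Springer.

[9] J. Morgenstern, "Note on a lower bound on the linear complexity of the fast Fourier transform," *J. ACM*, 1973.

[10] N. Ailon, "A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy," *Chicago J. Theor. Comput. Sci.*, 2013.

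[11] N. Ailon, "An Ω((n log n)/R) lower bound for Fourier transform computation in the R-well conditioned model," *ACM Trans. Comput. Theory*, 2016.

[12] N. Ailon, "Tighter Fourier transform lower bounds," *ICALP*, 2015.

[13] N. J. Kalton and N. T. Peck, "Twisted sums of sequence spaces and the three space problem," *Trans. Amer. Math. Soc.*, 1979.

[14] C. J. Weinstein, "Roundoff noise in floating point fast Fourier transform computation," *IEEE Trans. Audio Electroacoust.*, 1969.

[15] M. L. Eaton, "A characterization of spherical distributions," *J. Multivariate Anal.*, 1986.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** We use induction on $m$, the case $m=1$ being immediate. The first matrix in (3), divided by $\|\mathbf g\|$, is orthogonal. Hence $\mathbf Q_m$ has orthonormal rows.

The matrices $\mathbf Q_{m/2}(\mathbf g')$ and $\mathbf Q_{m/2}(\mathbf g'')$ depend only on the directions of their arguments. They and the two norms are therefore mutually independent. By induction, their rows $\mathbf r'$ and $\mathbf r''$ are uniform unit vectors. A row of $\mathbf G$ has the form

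$$
(\|\mathbf g'\|\mathbf r',\ \|\mathbf g''\|\mathbf r'')\quad\text{or}\quad(-\|\mathbf g''\|\mathbf r',\ \|\mathbf g'\|\mathbf r'').
$$

Both norms have the $\chi_{n/2}$ law, so both forms are standard Gaussian.

Folding a bucket takes $n/m$ wires or $n/m-1$ rotations. If $n=m$, folding only changes signs, which the next layer absorbs. Each later layer takes $2m$ wires or $m/2$ rotations. In the wire count, the gain is absorbed into the folding coefficients. Reversing the circuit computes the transpose. ∎

**Proposition 1.** Let $\mathbf v\in\mathbb R^n$ be a unit vector, and let $h$ be a Lipschitz function applied entrywise. By Lemma 1, the rows $\mathbf g_i$ satisfy

$$
\|\mathbf G^\top h(\mathbf G\mathbf v)\|^2=\sum_i\|\mathbf g_i\|^2h(\langle\mathbf g_i,\mathbf v\rangle)^2 .
$$

Splitting each row along $\mathbf v$ and $\mathbf v^\perp$ gives

$$
\mathbb E[\mathbf G^\top h(\mathbf G\mathbf v)]=m\,\mathbb E[Zh(Z)]\,\mathbf v,\qquad
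\mathbb E\|\mathbf G^\top h(\mathbf G\mathbf v)\|^2=m\,\mathbb E[(n-1+Z^2)h(Z)^2]. \tag{8}
$$

Apply (8) to the zero-padded vector $\mathbf u/\|\mathbf u\|$, noting that deleting output coordinates cannot increase a norm. The choice $h=\mathtt{clip}_\gamma$ gives unbiasedness, and $h(x)=x$ gives the sketching bound.

For $h(x)=\mathtt{clip}_\gamma(x)-\alpha_\gamma x$, we have $\mathbb E[Zh(Z)]=0$ and $h'=\mathbf 1_{\{|x|<\gamma\}}-\alpha_\gamma$. Gaussian integration by parts yields

$$
\mathbb E[(Z^2-1)h(Z)^2]=2\,\mathbb E[Zh(Z)h'(Z)]=2(1-\alpha_\gamma)\,\mathbb E[Z^2\mathbf 1_{\{|Z|<\gamma\}}].
$$

The last expectation equals $\alpha_\gamma-2\gamma\phi(\gamma)$, which gives the clipping bound. Finally, every entry of $\boldsymbol\Phi$ has variance $1/m$. ∎

## Appendix B: Proof of Lemma 2

**Bias and cost.** By (8), the conditional mean given $\mathcal W$ equals $\bar{\mathbf u}/p$ on $\mathcal W$ and zero elsewhere. Each coordinate belongs to $\mathcal W$ with probability $p$, so the scheme is unbiased. Averaging takes $tm'$ wires, and Lemma 1 counts the rest.

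**Error.** By convexity, it suffices to bound the signal energy for one ED. We have $\mathbb E\|[\mathbf u_k]_{\mathcal W}\|^2\le p$, so (8) bounds this energy by

$$
\frac{p\,q\min\{n\gamma^2,n+2\}}{p^2q^2\alpha_\gamma^2}\le\frac{d}{m'\alpha_\gamma^2}\min\Big\{\gamma^2,1+\frac2q\Big\}.
$$

The noise energy is $\mathbb E[\theta^2\|\mathbf B\|_F^2]/\rho$. The two factors are independent, with

$$
\mathbb E\theta^2\le\frac{\gamma^2}{\alpha_\gamma^2}\min\{1,Kp\},\qquad
\mathbb E\|\mathbf B\|_F^2=\frac{m'n}{tp^2q^2}=\frac d{tpq}.
$$

Adding the two energies proves (4).

**Sensitivity.** Each of the $1+\log_2q$ layers after averaging is a multiple of an isometry. Suppose such a layer $\mathbf C$ receives $\mathbf v$, and the later layers have total gain $\mu$. Its contribution to the sum in (2) is

$$
\mu^2\sum_iv_i^2\|\mathbf C\mathbf e_i\|^2=\|\hat{\mathbf u}\|^2 .
$$

Now condition on the seed and consider a repeated symbol whose noiseless value is $s$. Up to the same squared gain, its averaging wires contribute $(s^2+\theta^2/\rho)/t$ to the sensitivity, while it contributes $s^2+\theta^2/(t\rho)$ to the output energy. The first quantity is at most the second. Thus every layer contributes at most $V$. ∎

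## Appendix C: Proofs of Lemma 3 and Theorem 1

**Lemma 3.** Let $\mathbf r$ be the randomly signed row. Since clipping is odd,

$$
\mathbb E[\mathbf G^\top\mathtt{clip}_\gamma(\mathbf G\mathbf u)]=m\,\mathbb E[\mathbf r\,\mathtt{clip}_\gamma(\langle\mathbf r,\mathbf u\rangle)].
$$

If $\mathbf r$ is invariant, this vector is fixed by every reflection that fixes $\mathbf u$. It is therefore a multiple of $\mathbf u$.

Conversely, let $h_\gamma(x)=\int_0^\gamma(|x|-t)_+\,dt$, so that $h_\gamma'=\mathtt{clip}_\gamma$. Exact debiasability says that the gradient of

$$
\mathbf u\mapsto\mathbb Eh_\gamma(\langle\mathbf r,\mathbf u\rangle)=\int_0^\gamma\!\!\int_t^\infty\mathbb P(|\langle\mathbf r,\mathbf u\rangle|>s)\,ds\,dt
$$

is normal to the unit sphere. The function is therefore constant on the sphere, for every $\gamma$. It follows that the law of the symmetric variable $\langle\mathbf r,\mathbf u\rangle$ does not depend on the unit vector $\mathbf u$. The characteristic function of $\mathbf r$ is then radial. ∎

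**Theorem 1.** By Lemma 3, $\mathbf r/\|\mathbf r\|$ is uniform on the sphere. Almost surely no entry of $\mathbf G$ is zero, which proves the first claim.

For the second, let $\mathbf Q$ be the matrix before the output scalings. It has orthonormal rows. Reading the rotations backwards, we obtain $\mathbf Q$ from a coordinate-selection matrix by $N$ rotations of pairs of columns. Every column has norm at most one throughout.

We use a column-normalized form of the entropy in [10]. For a nonnegative vector $\mathbf x$, let $H(\mathbf x)=\sum_ix_i\log_2(\|\mathbf x\|_1/x_i)$. This function is homogeneous, and the standard bounds on the entropy of a mixture give

$$
H(\mathbf x)+H(\mathbf y)\le H(\mathbf x+\mathbf y)\le H(\mathbf x)+H(\mathbf y)+\|\mathbf x\|_1+\|\mathbf y\|_1 . \tag{9}
$$

Let $\Psi$ be the sum of $H$ over the entrywise squares of the columns. Initially $\Psi=0$. There are two kinds of rotation.

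- If one of the two columns is zero, the rotation preserves $\Psi$ and adds at most one nonzero column. At least $d-m$ rotations are of this kind.
- Otherwise, the rotation adds no nonzero column. It preserves the sum of the two squared columns, so by (9) it increases $\Psi$ by at most $2$.

Hence $N\ge d-m+\Psi(\mathbf Q)/2$.

Let $H_i=-\sum_jQ_{ij}^2\log_2Q_{ij}^2$. The $d$ squared column norms sum to $m$, so convexity gives

$$
\Psi(\mathbf Q)=\sum_iH_i+\sum_j\|\mathbf Q\mathbf e_j\|^2\log_2\|\mathbf Q\mathbf e_j\|^2\ge\sum_iH_i-m\log_2\frac dm .
$$

By Jensen's inequality and the fourth moment of a uniform unit vector,

$$
\frac1m\sum_i\mathbb EH_i\ge-\log_2\Big(\frac1m\mathbb E\sum_{i,j}Q_{ij}^4\Big)=\log_2\frac{d+2}3 .
$$

Therefore $\mathbb E\Psi(\mathbf Q)\ge m\log_2(m/3)$. ∎

## Appendix D: Proof of Lemma 4

Define the truncated Kalton–Peck map on $\mathbb R^d$ by

$$
[\Omega(\mathbf b)]_j=b_j\min\Big\{\lambda,\ \ln\frac{\|\mathbf b\|}{|b_j|}\Big\}.
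$$

Here and below, terms with a zero prefactor are zero. We have $\Omega(c\mathbf b)=c\,\Omega(\mathbf b)$ for all real $c$, and $\Omega(\mathbf e_j)=\mathbf 0$. Since $\ln_+x\le x/\mathrm e$,

$$
\|\lambda\mathbf b-\Omega(\mathbf b)\|_1=\sum_j|b_j|\ln_+\frac{\mathrm e^\lambda|b_j|}{\|\mathbf b\|}\le\mathrm e^{\lambda-1}\|\mathbf b\| . \tag{10}
$$

**Step 1: Near-additivity.** For $\mathbf b=\sum_{w=1}^f\mathbf b_w$, we claim that

$$
\Big\|\Omega(\mathbf b)-\sum_w\Omega(\mathbf b_w)\Big\|\le\frac6{\mathrm e}\Big(f\sum_w\|\mathbf b_w\|^2\Big)^{1/2}. \tag{11}
$$

There is no factor $\log f$, which is what permits arbitrary fan-out.

Put $\nu_j=(f\sum_wb_{w,j}^2)^{1/2}$ and $\nu=(\sum_j\nu_j^2)^{1/2}$. Then $|b_j|\le\nu_j$ and $\|\mathbf b\|\le\nu$, and the right side of (11) is $6\nu/\mathrm e$. Coordinates with $\nu_j=0$ contribute nothing.

In coordinate $j$, subtract $\min\{\lambda,\ln(\nu/\nu_j)\}$ from every truncated logarithm. This changes nothing, because $b_j=\sum_wb_{w,j}$. As $x\mapsto\min\{\lambda,x\}$ is 1-Lipschitz, the $j$-th coordinate of the difference in (11) has modulus at most

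$$
|b_j|\ln\frac\nu{\|\mathbf b\|}+|b_j|\ln\frac{\nu_j}{|b_j|}
+\sum_w|b_{w,j}|\,\Big|\ln\frac{f\|\mathbf b_w\|}\nu\Big|
+\sum_w|b_{w,j}|\,\Big|\ln\frac{f|b_{w,j}|}{\nu_j}\Big| .
$$

Regard these four terms as vectors indexed by $j$. The first two have norm at most $\nu/\mathrm e$ each, since $x\ln(1/x)\le1/\mathrm e$.

For the other two, the inequality $x|\ln x|\le(1+x^2)/\mathrm e$ shows that

$$
\sum_wx_w^2=f\quad\Longrightarrow\quad\frac1f\sum_wx_w|\ln x_w|\le\frac2{\mathrm e}.
$$

With $x_w=f\|\mathbf b_w\|/\nu$ and the triangle inequality, the third vector has norm at most $2\nu/\mathrm e$. With $x_w=f|b_{w,j}|/\nu_j$, the $j$-th entry of the fourth is at most $2\nu_j/\mathrm e$. Adding the four bounds proves (11).

**Step 2: Summation over the circuit.** Let $\mathbf a_v^\top\mathbf z$ be the value at node $v$, and let $\mathbf b_v$ be the response of the output to a unit perturbation at $v$. Let $\mathrm{out}(v)$ be the set of wires leaving $v$, and put

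$$
\boldsymbol\Delta_v=\Omega(\mathbf b_v)-\sum_{w\in\mathrm{out}(v)}\Omega(\mathbf b_w).
$$

At an output node, $\boldsymbol\Delta_v=\mathbf 0$. At any other node, $\mathbf b_v=\sum_{w\in\mathrm{out}(v)}\mathbf b_w$, so (11) applies.

For every non-input node $v$, homogeneity gives

$$
\sum_{w\text{ into }v}\Omega(\mathbf b_w)\mathbf a_w^\top=\Omega(\mathbf b_v)\sum_{w\text{ into }v}c_w\mathbf a_w^\top=\Omega(\mathbf b_v)\mathbf a_v^\top .
$$

All non-input nodes therefore cancel in the following sum:

$$
\sum_v\boldsymbol\Delta_v\mathbf a_v^\top=\sum_{i=1}^m\Omega(\mathbf B\mathbf e_i)\mathbf e_i^\top=:\Omega(\mathbf B).
$$

By (11) and Cauchy–Schwarz over the nodes,

$$
\operatorname{tr}(\Omega(\mathbf B)\mathbf X)\le\sum_v\|\boldsymbol\Delta_v\|\,\|\mathbf X^\top\mathbf a_v\|\le\frac6{\mathrm e}\sqrt{W_0\,\mathcal S(\mathbf X)} .
$$

By (10),

$$
\operatorname{tr}((\lambda\mathbf B-\Omega(\mathbf B))\mathbf X)\le\mathrm e^{\lambda-1}\|\mathbf X\|_{\max}\sum_i\|\mathbf B\mathbf e_i\|\le\mathrm e^{\lambda-1}\sqrt m\,\|\mathbf X\|_{\max}\|\mathbf B\|_F .
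$$

The sum of the last two inequalities is (5). ∎

## Appendix E: Proof of Theorem 2

**Identical updates.** Let the $j$-th column of $\mathbf X$ be $\frac1K\sum_k\mathbf s_k(\mathbf e_j,\psi)$. Give every ED the update $\mathbf e_j$, and sum over $j$. The noise is centered given the seed, so

$$
\mathbb E\operatorname{tr}(\mathbf B\mathbf X)=d,\qquad\mathbb E\|\mathbf B\mathbf X\|_F^2\le dV,\qquad\mathbb E\,\mathcal S(\mathbf X)\le dR. \tag{12}
$$

Since $\mathbf B\mathbf X$ has rank at most $m$, its trace is at most $\sqrt m\|\mathbf B\mathbf X\|_F$. This gives $V\ge d/m$.

**Independent updates.** Put $\theta_{kj}=\|\mathbf s_k(\mathbf e_j,\psi)\|_\infty$ and $\theta_j=\|\mathbf X\mathbf e_j\|_\infty$. Then $\theta_j^2\le\frac1K\sum_k\theta_{kj}^2$. Give ED $k$ the update $\mathbf e_{j_k}$, with $j_1,\dots,j_K$ independent and uniform, and let

$$
M^2=\mathbb E\big[\max_k\theta_{kj_k}^2\,\big|\,\psi\big].
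$$

The decoded noise has energy at most $V$, so (1) implies

$$
\mathbb E[M^2\|\mathbf B\|_F^2]\le\rho V. \tag{13}
$$

Fix the seed and a set $J\subseteq[d]$, and let $p=|J|/d$. A maximum dominates the average over those EDs whose index lies in $J$. Hence

$$
\max_k\theta_{kj_k}^2\ge\sum_k\frac{\theta_{kj_k}^2\mathbf 1_{\{j_k\in J\}}}{1+\#\{l\ne k:j_l\in J\}} .
$$

Each denominator is independent of its numerator and has mean $1+(K-1)p$. Jensen's inequality therefore gives

$$
\frac1d\sum_{j\in J}\theta_j^2\le\Big(p+\frac{1-p}K\Big)M^2 . \tag{14}
$$

**The second bound in (6).** Let $J$ index the nonzero rows of $\mathbf B$. Each needs a wire into its output node, so $\mathbb Ep\le W/d$. By (14),

$$
\operatorname{tr}(\mathbf B\mathbf X)\le\sum_{j\in J}\theta_j\sqrt m\,\|\mathbf B^\top\mathbf e_j\|\le\sqrt{md\Big(p+\frac{1-p}K\Big)}\;M\|\mathbf B\|_F .
$$

Taking expectations and using Cauchy–Schwarz with (13), we obtain

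$$
d^2\le md\,\rho V\min\{1,W/d+1/K\}.
$$

**Removing the largest peaks.** Fix $\epsilon\in(0,1)$ and let $\tau=\lceil\epsilon^2d/V\rceil\le d$. Form $\mathbf X'$ by zeroing the $\tau-1$ columns of $\mathbf X$ with the largest $\theta_j$. This lowers the trace of $\mathbf B\mathbf X$ by at most $\sqrt{\tau-1}\,\|\mathbf B\mathbf X\|_F$. Applying (14) to the $\tau$ largest values gives

$$
\|\mathbf X'\|_{\max}^2\le\Big(1+\frac d{K\tau}\Big)M^2 .
$$

Together with (12) and (13), these facts yield

$$
\mathbb E\operatorname{tr}(\mathbf B\mathbf X')\ge(1-\epsilon)d,\qquad
\mathbb E\big[\|\mathbf X'\|_{\max}\|\mathbf B\|_F\big]\le\sqrt{\rho V\Big(1+\frac V{\epsilon^2K}\Big)} . \tag{15}
$$

The last two bounds in (12) remain valid for $\mathbf X'$.

**The bound (7).** Take $\epsilon=1/2$ and $T=d^2/[4m\rho V(1+4V/K)]$. If $T\le1$, there is nothing to prove. Otherwise apply Lemma 4 to $\mathbf X'$ for each seed, with $\lambda=1+\frac12\ln T$. Taking expectations gives

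$$
\frac{\lambda d}2\le\frac d2+\frac6{\mathrm e}\sqrt{W\,dR}.
$$

Thus $WR\ge\frac{\mathrm e^2}{576}\,d\ln^2T\ge\frac d{80}\ln^2T$. ∎

## Appendix F: Proof of Theorem 3

**Lower bound.** By (6), the first two terms of $\Gamma$ are at most $V$ and $3V$. It remains to show that $dL/W\le667\kappa V$.

Since $W\ge m$, this is immediate if $L<30$ or $V\ge Ld/m$. In the remaining case, the quantity $T$ of Appendix E satisfies

$$
T\ge\frac{d}{4\rho L\,(1+4Ld/(Km))}\ge\frac{\min\{d,Km\}}{20L^2\rho}=\frac{2^L-4}{20L^2}\ge2^{L/2}.
$$

Then (7) gives $W\kappa LV\ge dL^2(\ln2)^2/320$, as required. Adding the three terms gives $\Gamma\le700\kappa V$.

**Upper bound.** Use Lemma 2 with $\gamma=1$ and the following parameters:

- $m'$ is the largest power of two not exceeding $\max\{1,\min\{m,W/(4L)\}\}$;
- $q=\min\{m',2^{\lfloor L\rfloor}\}$ and $t=\lfloor m/m'\rfloor$;
- $d'$ is the largest multiple of $m'$ not exceeding $\min\{d,W/4\}$.

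The number of wires is at most $W/4+W/2+W/4=W$. Since $L\ge2$, we also have $R\le(2+L)V\le2LV$. Furthermore,

$$
\frac d{m'}\le\frac{2d}m+\frac{8dL}W,\qquad\frac d{d'}\le8\Big(1+\frac dW\Big),\qquad t\ge\frac m{2m'} .
$$

If $q=m'$, the second bracketed term of (4) is at most $16$ times the second term of $\Gamma$. Otherwise $q\ge\min\{d,Km\}/(2\rho)$. Since $m'\min\{K,d/d'\}\le\min\{Km,d\}$, that bracketed term is then at most $4d/m$. Using $\alpha_1^{-2}<2.15$ and $1\le d/m$ gives $V\le35\Gamma$. ∎

## Appendix G: Proof of Theorem 4

**Lower bound.** By (6), it suffices to prove the bound $dL/(2N)$. Since $N\ge m$, we may assume $V<Ld/m$.

For a given seed, the columns of $\mathbf B$ for the symbols used form a matrix $\beta\mathbf Q^\top$, where $\mathbf Q$ has $m_0\le m$ orthonormal rows. Let $N_0'$ be the number of rotations. A rotation of columns $j,j'$ changes the entropy of row $i$ by at most $Q_{ij}^2+Q_{ij'}^2$. As in [10], it follows that

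$$
-\sum_{i,j}Q_{ij}^2\log_2Q_{ij}^2\le2N_0' .
$$

Fix $\ell>0$. The entries with $Q_{ij}^2\le2^{-\ell}$ have total squared mass at most $2N_0'/\ell$. The other entries have $\ell_1$-norm at most $2^{\ell/2}$ in each row. Since $\mathbf Q^\top$ is an isometry and $\|\mathbf B\|_F=|\beta|\sqrt{m_0}$, the matrix $\mathbf X'$ of Appendix E satisfies

$$
\operatorname{tr}(\mathbf B\mathbf X')\le\sqrt{2N_0'/\ell}\;\|\mathbf B\mathbf X'\|_F+2^{\ell/2}\sqrt m\,\|\mathbf X'\|_{\max}\|\mathbf B\|_F .
$$

Choose $\epsilon=1/L$ and define $\ell$ by

$$
2^\ell=\frac{\epsilon^2d^2}{m\rho V(1+V/(\epsilon^2K))}\ge\frac{2^L-4}{2L^6}.
$$

Taking expectations and using (15) and $\mathbb E\|\mathbf B\mathbf X'\|_F^2\le dV$, neither of which involves $R$, gives

$$
(1-2\epsilon)d\le\sqrt{2NdV/\ell}.
$$

Since $\ell\ge L-\mathcal O(\log L)$, we conclude that $V\ge(1-o(1))\,dL/(2N)$.

**Upper bound.** In the stated regime, $L=\log_2(m/\rho)+\mathcal O(1)\to\infty$. Put $m_1=\min\{m,2N/L\}$ and $h=\min\{\sqrt\rho,L\}$, so that $2m/L\le m_1\le m$ and $h\to\infty$.

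Let $q$ be the largest power of two not exceeding $m_1h/\rho$. Then $\log_2q=(1+o(1))L$ and $q=o(m_1)$. Let $m'$ be the largest multiple of $q$ such that $m'\le m$ and $\frac{m'}2\log_2q\le N$. It follows that $m'=(1+o(1))m_1$.

Use Section III-C with $d'=m'$, $t=1$, and $\gamma=h^{1/4}$. By Lemma 1, its decoder is a rotation decoder with $\frac{m'}2\log_2q\le N$ rotations. By (4),

$$
V\le1+\frac1{\alpha_\gamma^2}\left[\frac d{m'}\Big(1+\frac2q\Big)+\frac{2Kd}{m_1\sqrt h}\right]=(1+o(1))\frac d{m_1}.
$$

Finally, $d/m_1=\max\{d/m,\ dL/(2N)\}$. ∎
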